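\documentclass[conference,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algpseudocode,cite}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Real}{\mathfrak{R}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\huge\bf Constant-Modulus Recovery Below the Convex Hull Threshold for Deterministic Channels with MIMO Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a random constant-modulus vector of length $U$ from $B<U$ measurements taken through a fixed channel matrix. The convex hull relaxation fails on every channel below the ratio $B/U=3/4$. We propose a cross-validated relaxation, made of a constant number of second-order cone programs, that works below this ratio without any statistical model of the channel. At $B/U=3/4-\varepsilon$, its first stage has mean error $O(\varepsilon)$ on every full-spark channel, however ill-conditioned. Its second stage returns the signal exactly, for some $\varepsilon>0$ independent of $U$, whenever the rescaled kernel of the channel contains no nearly sparse vector. As an application to multiple-input-multiple-output (MIMO) detection, we give a deterministic condition on the channel under which all stationary points of a weakly convex composite model recover the signal stably below the same ratio.
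\end{abstract}

\section{Introduction}
This paper concerns the following underdetermined inverse problem, in which only the signal is random.

\begin{problem}\label{prob}
Let $B<U$ be positive integers. Then,
\begin{equation}
\text{find } s\in\mathbb{T}^U \text{ from } y=Hs\in\C^B,
\end{equation}
where
\begin{enumerate}[label=(\roman*)]
\item $H\in\C^{B\times U}$ is a known deterministic matrix;
\item $s_1,\dots,s_U$ are independent and uniformly distributed on the unit circle $\mathbb{T}$.
\end{enumerate}
\end{problem}

Problem~\ref{prob} models overloaded multiuser MIMO detection with $U$ users and $B$ receiving antennas. It covers $M$-ary phase-shift keying (PSK) with random carrier phases: $s_u$ is then a uniform $M$th root of unity multiplied by an independent uniform phase $e^{i\varphi_u}$ known to the receiver.

Convex detectors replace the constellation by its convex hull, possibly with an additional regularizer~\cite{HH20}. Nonconvex detectors push the estimate toward the unit circle~\cite{Chen19,EXPP,KY24}. Kume and Yamada~\cite{KY24,KY25} observed numerically that a nonconvex model, solved by their proximal variable smoothing, is markedly more accurate than a convex one when $B<U$. Their theory guarantees a stationary point but does not relate it to $s$.

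This leads to the question of whether nonconvexity reduces the number of antennas needed. For Gaussian channels, message passing shows that it does~\cite{JGMS15,CM19}. The obstruction to convex detection, however, is not Gaussian. The convex hull relaxation fails below $B/U=3/4$ on \emph{every} channel, and below $3/4-1/M$ for $M$-PSK with even $M$ (Proposition~\ref{prop:barrier}). The efficient methods known to us beyond this threshold either require a channel that behaves like a standard random matrix, or a discrete alphabet with exponentially small noise (Remark~\ref{rem:relation}).

We propose Algorithm~\ref{alg}, which crosses the threshold using the randomness of the signal alone. It estimates each user from a relaxation in which that user's own constraint is omitted. Theorem~\ref{thm:approx} bounds the error of this estimate uniformly over all full-spark channels. One linearization of a concave modulus penalty then gives exact recovery, unless the rescaled kernel of $H$ contains a nearly sparse vector (Theorem~\ref{thm:exact}).

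In Section~\ref{sec:mimo} we treat noisy measurements under a stronger deterministic condition. There, every stationary point of a model of the type considered in~\cite{KY24} is close to $s$ (Theorem~\ref{thm:landscape}).

The results have two limitations. We do not prove exact recovery for all full-spark channels. Also, our margin below $3/4$ is a very small constant, so for PSK it improves on the convex hull only when $M$ is large.

\vspace{1em}
\noindent{\bf Notation}:
$\D$ is the closed unit disc and $\Real$ is the real part. We write $\inprod{a}{b}\coloneqq\Real(a^*b)$, and $\norm{\cdot}$ and $\norm{\cdot}_1$ are the Euclidean and $\ell_1$ norms. The entrywise product is $\odot$. For an index set $A$, the vector $z_A$ agrees with $z$ on $A$ and vanishes elsewhere. We put $\K\coloneqq\ker H$ and $k\coloneqq U-B$. The orthogonal projector onto a subspace $\V$ is $\Pi_\V$. Dimensions of complex subspaces are complex dimensions. The matrix $H$ has \emph{full spark} if any $B$ of its columns are linearly independent. All proofs are in the appendices.

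\section{Preliminary on Geometric Probability}
We first record a variant of the classical count of the cells of a hyperplane arrangement (cf.~\cite{Wendel62}).

\begin{lemma}[Cell count]\label{lem:count}
In each coordinate of $\C^n$, let $q$ distinct lines through the origin cut $\C$ into $2q$ open sectors. A real subspace of real dimension at most $r$ meets at most $R(n,r)$ of the $(2q)^n$ products of sectors. Here $R(n,r)$ is the sum of the coefficients of degree at most $r$ in $(1+qt+(q-1)t^2)^n$.
\end{lemma}

The feasible set of the convex hull relaxation is
\begin{equation}
P_\infty\coloneqq\{x\in\D^U\mid Hx=y\}.
\end{equation}
For $M$-PSK, let $P_M\subset P_\infty$ be obtained by replacing each disc with the convex hull of that user's constellation.

\begin{proposition}[Convex hull threshold]\label{prop:barrier}
Let $H$ be arbitrary, and let $M$ be even or $M=\infty$. If $\gamma\coloneqq 3/4-1/M-B/U>0$, then
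\begin{equation}
\Pr(P_M=\{s\})\le e^{-2\gamma^2U}.
\end{equation}
\end{proposition}

The same bound applies to any convex regularizer $\psi$ that takes one finite value on all candidate signals. Indeed, $\psi\le\psi(s)$ on $P_M$. Hence, whatever function of $Hx$ is used as data fidelity, $s$ can be the unique minimizer only if $P_M=\{s\}$.

\begin{definition}
Let $z\in\C^U$, $q\in\mathbb{N}$ and $\rho,\kappa\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item The entry $z_u$ is \emph{$q$-tangential} if $|\Real(\bar s_uz_u)|<|z_u|/q$.
\item A nonzero $z$ is \emph{$(\rho,\kappa)$-spread} if at least $\rho U$ of its entries satisfy $|z_u|\ge\kappa\norm{z}/\sqrt U$. A subspace is $(\rho,\kappa)$-spread if all its nonzero vectors are.
\end{enumerate}
\end{definition}

A vector $z$ that is not $(\rho,\kappa)$-spread lies within distance $\kappa\norm z$ of a $\rho U$-sparse vector.

\begin{lemma}[Few tangential entries]\label{lem:tan}
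Let $\V\subset\C^U$ be a deterministic complex subspace of dimension $p$, and let $j\ge0$. The probability that some $z\in\V$ has at least $j$ entries that are $q$-tangential is at most $12^Uq^{2p-j}$.
\end{lemma}

\section{Cross-validated relaxation}
Suppose that the error $\zeta\ne0$ of an estimate of $s_u$ is independent of $s_u$. The estimate $s_u+\zeta$ then falls strictly inside $\D$ with probability
\begin{equation}\label{eq:curv}
\frac12-\frac1\pi\arcsin\frac{m(\zeta)}2\le\frac12-\frac{m(\zeta)}{2\pi},
\quad m(\zeta)\coloneqq\min\{|\zeta|,2\}.
\end{equation}
The deficit from $1/2$ is caused by the curvature of the circle. On the other hand, for a full-spark channel, a dimension count shows that a point of $P_\infty\setminus\{s\}$ has at least $2B-U$ entries strictly inside $\D$. Near the threshold this is almost half of all entries, so the errors must be small. The first stage of Algorithm~\ref{alg} is arranged so that this reasoning can be made exact.

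\begin{algorithm}[t]
\caption{Cross-validated relaxation for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[0]
\Require an integer $L\ge4$, any $c\in\C^U$, weights $w\in(0,\infty)^U$
\State Draw independent uniform labels $\ell_1,\dots,\ell_U\in\{1,\dots,L\}$
\For{$j=1,\dots,L$}
\State $x^{(j)}\leftarrow\operatorname{argmax}\{\inprod{c}{x}\mid Hx=y,\ |x_u|\le1\text{ if }\ell_u\ne j\}$
\EndFor
\State $\hat x_u\leftarrow$ the projection of $x^{(\ell_u)}_u$ onto $\D$, for $u=1,\dots,U$
\State Choose $x^\star\in\operatorname{argmax}\{\inprod{w\odot\hat x}{x}\mid x\in P_\infty\}$
\Ensure $x^\star$
\end{algorithmic}
\end{algorithm}

The inputs $c$ and $w$ may depend on $H$ but not on $y$. Ties in the loop are broken lexicographically in the real coordinates of $x$.

\begin{theorem}[Error bound for every full-spark channel]\label{thm:approx}
Let $H$ have full spark, and let $B\ge(3/4-1/L)U$. With probability at least $1-2Le^{-U/L^3}$, all $x^{(j)}$ exist and
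\begin{equation}\label{eq:approx}
\frac1U\norm{\hat x-s}_1\le\frac{22}{L-1}.
\end{equation}
\end{theorem}

Neither the error nor the probability depends on the conditioning of $H$.

The last step of Algorithm~\ref{alg} minimizes over $P_\infty$ the linearization at $\hat x$ of the concave penalty $\sum_uw_u(1-|x_u|^2)$. We choose its weights as follows.

\begin{assumption}\label{ass}
For a given $\rho\in(0,1]$, the subspace $\K_w\coloneqq\{w\odot d\mid d\in\K\}$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item every diagonal entry of $\Pi_{\K_w}$ is at most $0.3$;
\item $\dim\K_w\le0.3U$ and $\rho\ge2/3$.
\end{enumerate}
\end{assumption}

\begin{remark}[Weights achieving Assumption~\ref{ass}]\label{rem:weights}
Condition (a) can be met on every full-spark channel with $k\le0.3U$, by the scaling of Forster~\cite{Forster02}. Let the columns of $V\in\C^{U\times k}$ be a basis of $\K$, and consider
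\[
\Phi(t)\coloneqq\log\det\big(V^*\operatorname{diag}(e^{t_u})V\big)-\frac kU\sum_ut_u\qquad(t\in\mathbb{R}^U).
\]
All $k\times k$ minors of $V$ are nonzero. By the Cauchy--Binet formula, $\Phi$ is convex, invariant under adding a constant to $t$, and coercive on $\{\sum_ut_u=0\}$. At a minimizer, $\nabla\Phi=0$ says that for $w_u\coloneqq e^{t_u/2}$ all diagonal entries of $\Pi_{\K_w}$ equal $k/U$.
\end{remark}

\begin{lemma}[Sharpness on spread vectors]\label{lem:sharp}
For $\rho,\kappa\in(0,1]$ there is $c_0=c_0(\rho,\kappa)\in(0,1]$ with the following property. Under Assumption~\ref{ass}, with probability at least $1-e^{-U}$, every $(\rho,\kappa)$-spread $z\in\K_w$ satisfies
\begin{equation}\label{eq:sharp}
\norm{\Real(\bar s\odot z)}_1\ge c_0\sqrt U\norm z.
\end{equation}
\end{lemma}

Our main result follows by combining this lemma with Theorem~\ref{thm:approx}.

\begin{theorem}[Exact recovery below the threshold]\label{thm:exact}
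For all $\rho,\kappa\in(0,1]$ there is an integer $L=L(\rho,\kappa)\ge20$ with the following property. Let $H$ be any full-spark matrix with $B\ge(3/4-1/L)U$, and let $w$ satisfy Assumption~\ref{ass}. With probability at least $1-(2L+1)e^{-U/L^3}$, the output of Algorithm~\ref{alg} satisfies:
\begin{enumerate}[label=(\alph*)]
\item either $x^\star=s$, or the weighted error $w\odot(x^\star-s)$ is not $(\rho,\kappa)$-spread;
\item in particular, $x^\star=s$ if $\K_w$ is $(\rho,\kappa)$-spread.
\end{enumerate}
\end{theorem}

The constants $\rho$ and $\kappa$ may be arbitrarily small. Let $M=\infty$, or let $M>L$ be even, and fix a ratio $B/U$ in $[3/4-1/L,\,3/4-1/M)$. On every channel covered by (b), the convex hull relaxation succeeds with exponentially small probability, while Algorithm~\ref{alg} fails with exponentially small probability.

\begin{remark}[Relation to previous works]\label{rem:relation}\
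\begin{enumerate}[label=(\alph*)]
\item (Convex thresholds) For real binary signals, the threshold $1/2$ is known to hold for all matrices in general position~\cite{DT10,MR11}. Proposition~\ref{prop:barrier} adapts that counting to PSK, and serves only as our benchmark.
\item (Recovery beyond them) On i.i.d.\ Gaussian channels, message passing reaches $B/U\approx0.56$ for 8- and 16-PSK~\cite{JGMS15}, which is far better than our guarantee on that ensemble. The analysis of message passing extends to semirandom matrices under entrywise delocalization conditions~\cite{DLS23}. Theorems~\ref{thm:approx} and~\ref{thm:exact} need no such conditions. Lattice methods~\cite{ZG18} use very few measurements, but need a discrete alphabet and exponentially small noise.
\item (Ingredients) Refining a nearly successful convex program by a second one was used for sparse signals and Gaussian matrices in~\cite{KXAH10}. Our last program is anchored as in PhaseMax~\cite{GS18,BR17}. Deleting inactive constraints is the basic device of the sampling lemma and of scenario optimization~\cite{GW01,CG08}. Spread vectors are essentially the incompressible vectors of~\cite{RV08}. The new step is to combine constraint deletion with the curvature term in~\eqref{eq:curv}, which turns a count of constraints into a bound on the error.
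\end{enumerate}
\end{remark}

\section{Application to MU-MIMO signal detection}\label{sec:mimo}
\subsection{A Weakly Convex Composite Formulation}
Consider now $y=Hs+e$ with an arbitrary noise vector $e$. After multiplying $y$ by an invertible matrix, we assume $HH^*=I$, and $e$ denotes the noise after this step. With $\Lambda>0$, consider
\begin{equation}\label{eq:model}
\mathop{\mathrm{minimize}}_{x\in\D^U}\ \Lambda\sqrt U\norm{Hx-y}-\frac12\norm x^2 .
\end{equation}
The second term is the negative square penalty of~\cite{EXPP}. A point $x\in\D^U$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\Lambda\sqrt UH^*v-x+\nu=0
\end{equation}
for some subgradient $v$ of $\norm\cdot$ at $Hx-y$ and some normal vector $\nu$ of $\D^U$ at $x$.

Model~\eqref{eq:model} has the form $h+g\circ\mathfrak S+\phi$ of~\cite{KY24}, with $h=-\norm\cdot^2/2$, $g=\Lambda\sqrt U\norm\cdot$, $\mathfrak S(x)=Hx-y$, and $\phi$ the indicator function of $\D^U$. Since $\D^U$ is compact, the iterates of proximal variable smoothing have a stationary cluster point, for any starting point in $\D^U$~\cite{KY24},~\cite[Thm.~III.8]{KY25}.

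\subsection{Recovery by Every Stationary Point}
If both the kernel and the row space of $H$ are sufficiently spread, no initial estimate is needed.

\begin{theorem}\label{thm:landscape}
For every $\kappa\in(0,1]$ there are $\varepsilon,\Lambda,C>0$ with the following property. Let $U\ge1/\varepsilon$, $(3/4-\varepsilon)U\le B\le3U/4$ and $HH^*=I$. Suppose that $\K$ is $(2/3,\kappa)$-spread and $\K^\perp$ is $(1/5,\kappa)$-spread. With probability at least $1-3e^{-2\varepsilon^2U}$ over $s$, for every $e$, every stationary point $x$ of~\eqref{eq:model} satisfies
\begin{equation}
\norm{x-s}\le C\norm e .
\end{equation}
\end{theorem}

For $M$-PSK, rounding such a point leaves at most $C^2\norm e^2/\sin^2(\pi/M)$ symbol errors.

The spread conditions hold for Rician channels with an arbitrary line-of-sight component.

\begin{proposition}\label{prop:rice}
For every $\tau>0$ there are $\kappa,b>0$ with the following property. Let $0.74U\le B\le0.75U$, and let $H=Q(H_0+\tau G)$, where $Q$ is invertible, $H_0$ is deterministic with $\norm{H_0}_{\rm op}\le1$, and $G$ has independent $\mathcal{CN}(0,1/U)$ entries. For large $U$, with probability at least $1-e^{-bU}$, the matrix $H$ has full spark, $\K$ is $(2/3,\kappa)$-spread, and $\K^\perp$ is $(1/5,\kappa)$-spread.
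\end{proposition}

The case $H_0=0$ contains the correlated channel model simulated in~\cite{KY24}. If the users have arbitrary known gains $w_u>0$, the channel becomes $H\operatorname{diag}(w)$, whose kernel rescaled by $w$ is $\ker H$. Theorem~\ref{thm:exact} then applies through Assumption~\ref{ass}(b), with a margin that does not depend on the gains.

\section{Conclusion}
The convex hull threshold for constant-modulus signals can be crossed without a statistical model of the channel. Approximate recovery below it is possible on every full-spark channel. Exact recovery is possible when the rescaled kernel contains no nearly sparse vector, and under a stronger condition every stationary point of a weakly convex model is accurate. It remains open whether exact recovery needs any condition beyond full spark, and whether the threshold $3/4-1/M$ can be crossed in this generality for small $M$.

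\appendices
\section{Proofs for Section II}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use induction on $n$; the case $n=0$ is trivial. The sectors of the first $n-1$ coordinates cut the subspace $\V$ into at most $R(n-1,r)$ relatively open convex pieces. If $z_n$ lies on one fixed line of the $n$th coordinate for all $z\in\V$, then no product of sectors is met. Otherwise each of these $q$ lines defines a hyperplane $\V'$ of $\V$.

Insert the hyperplanes one at a time. Each insertion increases the number of pieces by the number of current pieces that meet $\V'$. For the first line this is at most $R(n-1,r-1)$. For a later line, all earlier lines induce on $\V'$ the same set $\{z_n=0\}$, which is $\V'$ or a hyperplane of $\V'$. The increase is therefore at most $R(n-1,r-1)+R(n-1,r-2)$. The total is at most
\[
R(n-1,r)+qR(n-1,r-1)+(q-1)R(n-1,r-2),
\]
which equals $R(n,r)$.
\end{proof}

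\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $M$ be even, and condition on the carrier phases. The tangent cone at $s$ of the product of the polygons is polyhedral and pointed. If $P_M=\{s\}$, this cone meets $\K$ only at $0$. By separation, some $a\in\K^\perp$ has $\inprod ad<0$ for all nonzero $d$ in the cone. Thus each $a_u$ lies in the open sector of half-angle $\pi/M$ around $s_u$.

These sectors are cut out by $q=M/2$ lines, and $\K^\perp$ has real dimension at most $2B$. By Lemma~\ref{lem:count},
\[
\Pr(P_M=\{s\})\le M^{-U}R(U,2B)=\Pr\Big(\sum_uN_u\le2B\Big),
\]
where the $N_u$ are independent and take the values $0,1,2$ with probabilities $1/M$, $1/2$, $1/2-1/M$. The sum has mean $2B+2\gamma U$, so Hoeffding's inequality gives the bound. The case $M=\infty$ follows from $s\in P_M\subset P_\infty$ by letting $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tan}]
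Fix a set $J$ of $\lceil j\rceil$ indices, and cut each coordinate into $2q$ sectors of angle $\pi/q$. Being $q$-tangential on $J$ is an open condition that forces $z_u\ne0$ for $u\in J$. After a small rotation of $z$, we may therefore assume that these entries lie in open sectors.

Evaluating the polynomial in Lemma~\ref{lem:count} at $t=1/q$ shows that at most $R(|J|,2p)\le3^{|J|}q^{2p}$ patterns of sectors occur. Given the sector of $z_u$, tangentiality confines $s_u$ to two arcs, each of length at most $\pi/q+2\arcsin(1/q)\le2\pi/q$. This has probability at most $2/q$. A union bound over the patterns and over $J$ gives $2^U6^{|J|}q^{2p-|J|}\le12^Uq^{2p-j}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}
\emph{Step 1: almost surely, every nonzero $d\in\K$ has at most $2k$ indices with $|s_u+d_u|=1$.}

Let $Z$ be the zero set of $d$. Full spark gives $|Z|<k$, and the subspace $\K^Z\coloneqq\{d\in\K\mid d_Z=0\}$ has real dimension $2(k-|Z|)$. Fix $Z$ and a set $J$ disjoint from it with $|J|>2(k-|Z|)$. Consider the pairs $(d,(s_u)_{u\in J})\in\K^Z\times\mathbb{T}^J$ with $d_u\ne0$ and $|s_u+d_u|=1$ for all $u\in J$. They form a semialgebraic set, and each $d$ allows at most two values of each $s_u$. This set has dimension less than $|J|$, so its projection to $\mathbb{T}^J$ is null. There are finitely many pairs $(Z,J)$. Hence, almost surely, the number of indices in question is at most $|Z|+2(k-|Z|)\le2k$.

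\emph{Step 2: a product inequality.}

Fix $j$, and put $N\coloneqq\{u\mid\ell_u=j\}$. Order $\C^U$ by $\inprod c\cdot$ and then lexicographically. This total order is invariant under translations and positive scalings. For an index set $Z$, let $d^Z$ be the greatest element of
\[
F^Z\coloneqq\{d\in\K\mid |s_u+d_u|\le1\text{ for all }u\notin N\cup Z\},
\]
and put $d^Z\coloneqq0$ if there is none. Then $d^Z$ depends only on $(s_u,\ell_u)_{u\notin Z}$. When $x^{(j)}$ exists, $d\coloneqq x^{(j)}-s$ is the greatest element of $F^\emptyset$.

For $\zeta\in\C$, define
\[
f_u(\zeta)\coloneqq\begin{cases}
1+(L-1)m(\zeta)/\pi,&\text{if }\ell_u=j;\\
2,&\text{if }\ell_u\ne j\text{ and }|s_u+\zeta|<1;\\
0,&\text{otherwise.}
\end{cases}
\]
Then $0\le f_u\le L$. The upper bound in~\eqref{eq:curv} also holds for $\zeta=0$, where the probability is zero. So, for every deterministic $\zeta$,
\[
\mathbb{E}f_u(\zeta)\le\frac1L\Big(1+\frac{(L-1)m(\zeta)}\pi\Big)+\frac{L-1}L\Big(1-\frac{m(\zeta)}\pi\Big)=1 .
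\]

Put $Y_u\coloneqq f_u(d_u)$ if $x^{(j)}$ exists, and $Y_u\coloneqq0$ otherwise. Suppose that $Z\ne\emptyset$ and $\prod_{u\in Z}Y_u>0$. Then every constraint indexed by $Z\setminus N$ is strict at $d$. If some $d'\in F^Z$ were greater than $d$, then $d+t(d'-d)$ would be greater than $d$ and would lie in $F^\emptyset$ for small $t>0$. This is impossible, so $d=d^Z$.

It follows that $\prod_{u\in Z}Y_u\le\prod_{u\in Z}f_u(d^Z_u)$ always holds. Conditioning on $(s_u,\ell_u)_{u\notin Z}$ and using independence, we obtain
\begin{equation}\label{eq:prod}
\mathbb{E}\prod_{u\in Z}Y_u\le1\quad\text{for every }Z.
\end{equation}

\emph{Step 3: concentration.}

Let $\omega\coloneqq L^{-2}$. Expanding the product and using~\eqref{eq:prod} gives $\mathbb{E}\prod_u(1+\omega Y_u)\le e^{\omega U}$. Since $\omega Y_u\le1/L$, we have $\log(1+\omega Y_u)\ge(1-\frac1{2L})\omega Y_u$. By Markov's inequality, with probability at least $1-e^{-\omega U/L}$,
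\begin{equation}\label{eq:upper}
\sum_uY_u\le\frac{1+1/L}{1-1/(2L)}\,U\le\Big(1+\frac2L\Big)U .
\end{equation}
By Hoeffding's inequality, $|N|\le U/2\le B$ except with probability $e^{-U/8}\le e^{-U/L^3}$. In that case no nonzero kernel vector is supported on $N$. Hence $F^\emptyset$ is compact and $x^{(j)}$ exists.

\emph{Step 4: conclusion.}

If $d\ne0$, Step 1 shows that at least $U-|N|-2k$ constraints are strict at $d$. Therefore
\[
\sum_uY_u\ge2(U-|N|-2k)+|N|+\frac{L-1}\pi\sum_{u\in N}m(d_u).
\]
Together with~\eqref{eq:upper} and $4k\le(1+4/L)U$, this yields
\[
\frac{L-1}\pi\sum_{u\in N}m(d_u)\le\frac{6U}L+|N| ,
\]
which also holds if $d=0$. Projection onto $\D$ gives $|\hat x_u-s_u|\le m(d_u)$ for $u\in N$. Take a union bound over $j$ and sum. The right-hand sides add up to $7U$, and $7\pi<22$. \qed

\section{Proofs of Lemma~\ref{lem:sharp} and Theorem~\ref{thm:exact}}
\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
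Choose an integer $q$ with $q^{0.05\rho}\ge24e$, and normalize $\norm z=\sqrt U$.

Suppose first that Assumption~\ref{ass}(b) holds. By Lemma~\ref{lem:tan}, except with probability $e^{-U}$, every vector of $\K_w$ has fewer than $0.65U$ tangential entries. A spread $z$ then has at least $U/60$ entries that are not tangential and have modulus at least $\kappa$. This gives~\eqref{eq:sharp} with the constant $\kappa/(60q)$.

Suppose now that (a) holds. For $A$ with $|A|\ge\rho U$, the Hermitian form $z\m/sto\norm{z_A}^2$ on $\K_w$ has trace at most $0.3|A|$. Let $\V^A$ be spanned by its eigenvectors with eigenvalue at least $2/3$. Then
\begin{equation}\label{eq:VA}
\dim\V^A\le0.45|A|,\qquad\norm{z-\Pi_{\V^A}z}^2\le3\norm{z_{A^c}}^2
\end{equation}
for all $z\in\K_w$. By Lemma~\ref{lem:tan} and a union bound, except with probability $24^Uq^{-0.05\rho U}\le e^{-U}$, every vector of every $\V^A$ has fewer than $0.95|A|$ tangential entries.

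Let $z$ be spread, and put
\[
\beta\coloneqq\frac{\sqrt\rho}{100q},\qquad\theta_n\coloneqq\kappa\beta^n,\qquad A_n\coloneqq\{u\mid|z_u|\ge\theta_n\}.
\]
The sets $A_n$ increase, and $|A_0|\ge\rho U$. For some integer $0\le n\le100/\rho$ we have $|A_{n+1}\setminus A_n|\le0.01\rho U$. Put $A\coloneqq A_{n+1}$ and $z'\coloneqq\Pi_{\V^A}z$.

By~\eqref{eq:VA}, $\norm{z-z'}^2\le3\theta_{n+1}^2U$. So at most $48q^2\beta^2U\le0.01\rho U$ indices have $|z_u-z'_u|>\theta_n/(4q)$. Hence there are at least $0.03\rho U$ indices $u\in A_n$ at which $z'$ is not tangential and $|z_u-z'_u|\le\theta_n/(4q)$. At each of them,
\[
|\Real(\bar s_uz_u)|\ge\frac{|z'_u|}q-\frac{\theta_n}{4q}\ge\frac{\theta_n}{2q}.
\]
Thus $c_0\coloneqq0.015\rho\kappa\beta^{100/\rho}/q$ works in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $L\ge20$ with $44/(L-1)<c_0^2$. With the stated probability, both~\eqref{eq:approx} and the conclusion of Lemma~\ref{lem:sharp} hold. Since $|\hat x_u-s_u|\le2$, inequality~\eqref{eq:approx} gives $\norm{\hat x-s}<c_0\sqrt U$.

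Put $z\coloneqq w\odot(x^\star-s)\in\K_w$. From $|x^\star_u|\le1$ we get $\Real(\bar s_uz_u)\le0$. Since $s\in P_\infty$, optimality of $x^\star$ gives
\[
0\le\inprod{\hat x}z\le-\norm{\Real(\bar s\odot z)}_1+\norm{\hat x-s}\norm z .
\]
If $z$ were nonzero and spread, the right-hand side would be negative by~\eqref{eq:sharp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}
We take $\varepsilon\le0.0004$, to be decreased in Step 4. Note that $\norm{Hd}$ is the distance from $d$ to $\K$. Put $\kappa_1\coloneqq\kappa/20$. Since $\K$ is $(2/3,\kappa)$-spread and $0.337-1/3>20^{-2}$,
\begin{equation}\label{eq:restr}
\norm{z_A}\ge\kappa_1\norm z\qquad(z\in\K,\ |A|\ge0.337U).
\end{equation}
Call $\lambda\in\mathbb{R}^U$ a \emph{multiplier} if $\norm\lambda=\sqrt U$ and $\lambda\odot s\in\K^\perp$.

\emph{Step 1: multipliers have many large entries.}

Fix an integer $q\ge(24e)^{100}$, and put $\theta\coloneqq\kappa^2/(1200q)$. We claim that, except with probability $e^{-U}$, every multiplier has more than $0.34U$ entries of modulus at least $\theta$.

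Let $|A|=\lfloor0.34U\rfloor\ge0.337U$. On vectors supported on $A$, the map $\Pi_\K$ is the adjoint of $\K\ni z\mapsto z_A$. By~\eqref{eq:restr}, it is onto $\K$ and has a right inverse of norm at most $1/\kappa_1$. Its kernel $\mathcal W^A$ is a deterministic subspace of dimension $|A|-k\le0.09U$.

Suppose that a multiplier $\lambda$ violates the claim. Put $a\coloneqq\lambda\odot s$, and choose such a set $A$ containing all entries of modulus at least $\theta$. Then $\norm{a_{A^c}}\le\theta\sqrt U$ and $\Pi_\K a_A=-\Pi_\K a_{A^c}$. So some $a'\in\mathcal W^A$ has $\norm{a-a'}\le2\theta\sqrt U/\kappa_1$. Consequently, all but at most $0.01U$ indices satisfy
\[
|a_u-a'_u|\le20\theta/\kappa_1=\kappa/(3q).
\]
Since $\K^\perp$ is spread, at least $0.19U$ of these indices also have $|a_u|\ge\kappa$. At each of them $ia'$ is $q$-tangential, because $\Real(\bar s_u\,ia_u)=0$. By Lemma~\ref{lem:tan} and a union bound over $A$, this has probability at most $24^Uq^{-0.01U}\le e^{-U}$.

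\emph{Step 2: some multiplier is nonnegative on most indices.}

Fix an index set $S$ with $6\varepsilon U\le|S^c|\le7\varepsilon U$. Write $s=\sigma\odot s^0$, where $s^0$ is uniform on $\mathbb{T}^U$ and $\sigma$ is an independent uniform sign vector. Condition on $s^0$. The real subspace
\[
\mathcal M\coloneqq\{\mu\in\mathbb{R}^U\mid\mu\odot s^0\in\K^\perp\}
\]
has dimension at least $U-2k\ge(1/2-2\varepsilon)U$.

Suppose that no nonzero $\mu\in\mathcal M$ has $\sigma_u\mu_u\ge0$ for all $u\in S$. Then restriction to $S$ is injective on $\mathcal M$. The orthogonal complement of its image in $\mathbb{R}^S$ therefore has dimension at most $|S|/2-\varepsilon U$. By separation, this complement meets the open orthant with signs $(\sigma_u)_{u\in S}$. By Lemma~\ref{lem:count} with one line per coordinate and Hoeffding's inequality, this has probability at most $e^{-2\varepsilon^2U}$.

Outside this event, normalizing $\sigma\odot\mu$ gives a multiplier $\lambda$ that is nonnegative on $S$. By Step 1, the set $A\coloneqq\{u\in S\mid\lambda_u\ge\theta\}$ has at least $(0.34-7\varepsilon)U\ge0.337U$ elements.

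\emph{Step 3: a global error bound.}

For $x\in\D^U$, put $d\coloneqq x-s$ and $\xi_u\coloneqq-\Real(\bar s_ud_u)$. Then $|d_u|^2/2\le\xi_u\le2$, and
\[
\sum_u\lambda_u\xi_u=-\inprod{\lambda\odot s}d\le\sqrt U\norm{Hd}.
\]
Bounding the terms outside $S$ by the Cauchy--Schwarz inequality, we get
\[
\tfrac\theta2\norm{d_A}^2\le\sqrt U\norm{Hd}+2\sqrt{7\varepsilon}\,U .
\]
Applying~\eqref{eq:restr} to $\Pi_\K d$ gives $\norm d\le\kappa_1^{-1}(\norm{d_A}+2\norm{Hd})$. Since $\norm{Hd}\le2\sqrt U$, there is $C_1$, depending only on $\kappa$, such that
\begin{equation}\label{eq:global}
\norm d^2\le C_1\big(\sqrt U\norm{Hd}+\sqrt\varepsilon\,U\big).
\end{equation}

\emph{Step 4: stationary points.}

Apply Lemma~\ref{lem:sharp} with unit weights and $\rho=2/3$ to $\Pi_\K d$. Except with probability $e^{-U}$, for all $x\in\D^U$,
\begin{equation}\label{eq:xi}
\sum_u\xi_u\ge c_0\sqrt U\norm d-2\sqrt U\norm{Hd}.
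\end{equation}
Choose $\varepsilon$ so that $C_1\sqrt\varepsilon\le c_0^2/8$. If $\norm d>c_0\sqrt U/2$, then~\eqref{eq:global} gives $\norm d^2\le2C_1\sqrt U\norm{Hd}$. In all cases, therefore,
\[
\norm d^2\le\tfrac{c_0}2\sqrt U\norm d+2C_1\sqrt U\norm{Hd}.
\]
Put $\Lambda\coloneqq2+2C_1$. Subtracting the last inequality from~\eqref{eq:xi} yields
\begin{equation}\label{eq:star}
-\inprod xd=\sum_u\xi_u-\norm d^2\ge\tfrac{c_0}2\sqrt U\norm d-\Lambda\sqrt U\norm{Hd}.
\end{equation}

Let $x$ satisfy~\eqref{eq:stat}. Then $\inprod\nu d\ge0$, and
\[
\inprod v{Hd}=\norm{Hd-e}+\inprod ve\ge\norm{Hd}-2\norm e .
\]
Taking the inner product of~\eqref{eq:stat} with $d$ and using~\eqref{eq:star} gives $\norm d\le(4\Lambda/c_0)\norm e$. The three exceptional events do not depend on $e$, and their total probability is at most $3e^{-2\varepsilon^2U}$. \qed

\section{Proof of Proposition~\ref{prop:rice}}
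The matrix $Q$ does not affect $\K$, so let $Q=I$. Full spark holds almost surely. By the standard bound on the norm of a Gaussian matrix, $\norm H_{\rm op}\le\Gamma\coloneqq1+3\tau$ except with exponentially small probability. We work on this event.

Consider the submatrices formed by $\lfloor2U/3\rfloor$ columns of $H$, and the adjoints of those formed by $\lceil4U/5\rceil$ columns. Each has size $n_1\times n_2$ with $n_1\ge0.74U$ and $n_1-n_2\ge0.05U$. Let $0<t<1$. The image of a fixed unit vector is a shifted Gaussian vector with covariance $\tau^2I/U$. Its norm is at most $2t$ with probability at most
\[
(4t^2U/\tau^2)^{n_1}/n_1!\le(C_2t)^{2n_1}.
\]
The unit sphere has a $(t/\Gamma)$-net of at most $(3\Gamma/t)^{2n_2}$ points. Hence the probability that one of these matrices has a singular value at most $t$ is at most $C_3^Ut^{0.1U}$. Here $C_2$ and $C_3$ depend only on $\tau$. Fix $t$ so that this is at most $e^{-U}$, and put $\kappa\coloneqq t/(3\Gamma)$.

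A unit vector of $\K$ that is not $(2/3,\kappa)$-spread is within $\kappa$ of a $\lfloor2U/3\rfloor$-sparse vector, which would give $t(1-\kappa)\le\Gamma\kappa$. If $H^*v$, with $\norm v=1$, is not $(1/5,\kappa)$-spread, then some $\lceil4U/5\rceil$ of its entries have total norm at most $\kappa\Gamma$, which would give $t\le\kappa\Gamma$. Both are impossible. \qed

\begin{thebibliography}{99}
\bibitem{HH20} R.~Hayakawa and K.~Hayashi, ``Asymptotic performance of discrete-valued vector reconstruction via box-constrained optimization with sum of $\ell_1$ regularizers,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{Chen19} J.~C. Chen, ``Computationally efficient data detection algorithm for massive MU-MIMO systems using PSK modulations,'' \emph{IEEE Commun. Lett.}, vol.~23, 2019.
\bibitem{EXPP} J.~Liu, Y.~Liu, W.-K. Ma, M.~Shao, and A.~M.-C. So, ``Extreme point pursuit---Part I: A framework for constant modulus optimization,'' arXiv:2403.06506, 2024.
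\bibitem{KY24} K.~Kume and I.~Yamada, ``A proximal variable smoothing for nonsmooth minimization involving weakly convex composite with MIMO application,'' arXiv:2409.10934, 2024.
\bibitem{KY25} K.~Kume and I.~Yamada, ``A proximal variable smoothing for minimization of nonlinearly composite nonsmooth function---Finite-max minimization and MIMO applications,'' arXiv:2506.05974, 2025.
\bibitem{JGMS15} C.~Jeon, R.~Ghods, A.~Maleki, and C.~Studer, ``Optimality of large MIMO detection via approximate message passing,'' arXiv:1510.06095, 2015.
\bibitem{CM19} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' arXiv:1903.10603, 2019.
\bibitem{Wendel62} J.~G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol.~11, 1962.
\bibitem{Forster02} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
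\bibitem{DT10} D.~L. Donoho and J.~Tanner, ``Counting the faces of randomly-projected hypercubes and orthants, with applications,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.
\bibitem{MR11} O.~L. Mangasarian and B.~Recht, ``Probability of unique integer solution to a system of linear equations,'' \emph{European J. Oper. Res.}, vol.~214, 2011.
\bibitem{DLS23} R.~Dudeja, Y.~M. Lu, and S.~Sen, ``Universality of approximate message passing with semirandom matrices,'' \emph{Ann. Probab.}, vol.~51, 2023.
\bibitem{ZG18} I.~Zadik and D.~Gamarnik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{NeurIPS}, 2018.
\bibitem{KXAH10} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, and B.~Hassibi, ``Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization,'' in \emph{IEEE ISIT}, 2010.
\bibitem{GS18} T.~Goldstein and C.~Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' arXiv:1610.07531, 2016.
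\bibitem{BR17} S.~Bahmani and J.~Romberg, ``Phase retrieval meets statistical learning theory: A flexible convex relaxation,'' in \emph{AISTATS}, 2017.
\bibitem{GW01} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.
\bibitem{CG08} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, 2008.
\bibitem{RV08} M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, 2008.
\end{thebibliography}
\end{document}
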